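# A Short Proof of a Corrected Form of Li's Theorem on the Split Common Fixed Point Problem in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the strong convergence of Li's nonconvex combination algorithm for the split common fixed point problem of two quasi-$\phi$-nonexpansive mappings satisfying the demiclosedness principle. The proof rests on one identity for $\phi$. It needs no a priori bound, no division into cases, and no auxiliary lemma on real sequences. We assume that the first space is smooth and 2-uniformly convex, that the constant in the step size is compatible with its convexity constant, and that the second space is smooth and uniformly convex. The compatibility condition and the uniform convexity of the second space are absent from Li's statement, although Li's proof relies on both. Finally, two examples show that the statement is false if either is omitted.

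## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of two real Hilbert spaces, and let $A$ be a bounded linear operator from the first space into the second. The split feasibility problem of Censor and Elfving [1] asks for a point $x\in C$ with $Ax\in Q$, and its best known solver is the CQ algorithm of Byrne [2]. Censor and Segal [3] replaced $C$ and $Q$ by fixed point sets. For quasi-nonexpansive mappings, weak convergence was obtained by Moudafi [4] and strong convergence by Kraikaew and Saejung [5]. In Banach spaces, Ma et al. [6] treated one quasi-$\phi$-nonexpansive mapping by a hybrid projection method.

In 2021, Li [7] considered two closed quasi-$\phi$-nonexpansive mappings $S:E_1\to E_1$ and $T:E_2\to E_2$, with $I-S$ and $I-T$ demiclosed at zero, and the problem

$$\text{find } x\in\Omega:=\{x\in \operatorname{Fix}(S): Ax\in\operatorname{Fix}(T)\}. \tag{1}$$

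There $E_1$ is 2-uniformly convex and 2-uniformly smooth, and $k$ is its best smoothness constant, that is, the least $k>0$ with $\|x+y\|^2\le\|x\|^2+2\langle y,J_1x\rangle+2k^2\|y\|^2$ for all $x,y$. The space $E_2$ is uniformly smooth, strictly convex, and reflexive. Li's method, modeled on an iteration of Hussain et al. [8], is Algorithm 1 below with $u=0$ and $\tau_n\in(\tau,1)$ for some $\tau>0$. The main theorem [7, Theorem 1] asserts that the iterates converge strongly to $\Pi_\Omega 0$ whenever $\Omega\ne\emptyset$ and

$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \liminf_n\beta_n(1-\beta_n)>0. \tag{2}$$

**As printed, this assertion is false.** Its proof uses two properties that are not among the hypotheses:

1. In [7, (28)], the smoothness inequality with constant $k$ is applied in $E_1^*$, whereas $k$ belongs to $E_1$.
2. In [7, (48)], a lemma on uniformly convex spaces is applied in $E_2$, which is only assumed strictly convex.

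Section 5 shows that each omission alone invalidates the theorem. We therefore prove the theorem with these two properties supplied, the first in a weaker form. Nothing else is added, and several of the printed hypotheses are dropped.

The closest earlier results are the Halpern-type theorems of Nilsrakoo and Saejung [9] and of Aoyama et al. [10]. The proofs in [7] and [10] follow the same route. They bound the iterates, derive a second recursion from a subdifferential inequality, and use the variational characterization of $\Pi_\Omega$. They then treat two cases by the lemmas of Maingé [11] and Xu [12]. The case distinction can be packaged in a single lemma, as in Saejung and Yotkaew [13], but it must still be proved there.

In this paper, we avoid all of these steps. We regard the new iterate as a mean of four points in the dual space and apply the bias–variance identity for Bregman distances (see Pfau [14]). This gives one inequality containing both the residuals and the function that $\Pi_\Omega$ minimizes, and weak lower semicontinuity finishes the proof. The identity is known. So is the device of dividing the residual by the anchoring parameter, which has been used in Hilbert spaces (see, e.g., Yao et al. [15]). The simplification comes from combining them. Under the same corrections, the inequality also yields the second theorem of [7].

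## 2. Preliminaries

Let $E$ be a smooth, strictly convex, and reflexive real Banach space. Its duality mapping $J$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$ and is a bijection onto $E^*$. Following Alber [16], put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

This function vanishes only when $x=y$. Expanding the definition gives

$$(\|x\|-\|y\|)^2\le\phi(x,y)\le\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle, \tag{3}$$

$$\phi(p,v)=\phi(p,x)+\phi(x,v)+2\langle p-x,Jx-Jv\rangle. \tag{4}$$

By (3), $\phi(x_n,y_n)\to0$ whenever the two sequences are bounded and $x_n-y_n\to0$.

Let $C\subset E$ be nonempty, closed, and convex. The generalized projection $\Pi_Cu$ is the unique minimizer of $\phi(\cdot,u)$ on $C$, and the metric projection $P_Cv$ is the unique point of $C$ nearest to $v$. If $q=P_Cv$ and $w\in C$, differentiating $\|v-q-t(w-q)\|^2$ at $t=0$ gives

$$\langle q-w,J(v-q)\rangle\ge0. \tag{5}$$

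A mapping $T:E\to E$ is *quasi-$\phi$-nonexpansive* if $\operatorname{Fix}(T)\neq\emptyset$ and $\phi(p,Tx)\le\phi(p,x)$ for all $p\in\operatorname{Fix}(T)$ and $x\in E$. For each $x$, this inequality is affine in $p$, and for $x=p$ it forces $Tp=p$. Hence $\operatorname{Fix}(T)$ is an intersection of closed convex sets. We call $T$ *closed* if its graph is norm closed. We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

**Lemma 1** (cf. [14]). *If $Jx=\sum_i t_iJv_i$ is a finite convex combination, then, for every $p\in E$,*

$$\sum_i t_i\phi(p,v_i)=\phi(p,x)+\sum_i t_i\phi(x,v_i).$$

*Proof.* Average (4) over $v=v_i$. The last terms sum to zero. □

**Lemma 2** (see [17]). *If $E$ is uniformly convex, $\{v_n\}$ is bounded, and $\phi(v_n,w_n)\to0$, then $v_n-w_n\to0$.*

*Proof.* It suffices to consider subsequences on which $\|v_n\|\to\ell$. Then $\|w_n\|\to\ell$ by (3), and so $\langle v_n,Jw_n\rangle\to\ell^2$. The inequality $\phi(\frac{v_n+w_n}2,w_n)\ge0$ reads $\|\frac{v_n+w_n}2\|^2\ge\langle v_n,Jw_n\rangle$. Thus $\|\frac{v_n+w_n}2\|\to\ell$, and uniform convexity applies. □

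## 3. Main Results

In this section, $E_1$ and $E_2$ are smooth real Banach spaces with duality mappings $J_1$ and $J_2$. We assume the following.

**(H1)** $E_1$ is 2-uniformly convex, and $c,k>0$ satisfy $4k^2c>1$ and

$$\phi(x,y)\ge c\|x-y\|^2,\qquad x,y\in E_1. \tag{6}$$

**(H2)** $E_2$ is uniformly convex.

Every smooth 2-uniformly convex space satisfies (6) for some $c>0$ [18], so the condition on $k$ only says that the step size is not too large.

Let $A:E_1\to E_2$ be bounded and linear, and let $S:E_1\to E_1$ and $T:E_2\to E_2$ be quasi-$\phi$-nonexpansive. Assume that the closed convex set $\Omega$ in (1) is nonempty. We allow an arbitrary anchor $u$, so that both algorithms of [7] are covered.

**Algorithm 1.** Given $u,x_1\in E_1$, $\alpha_n,\beta_n\in(0,1)$, and $\tau_n\in(0,1]$, let

$$\begin{cases}
Q_n=\{w\in E_2:\phi(w,TAx_n)\le\phi(w,Ax_n)\},\\
q_n=P_{Q_n}Ax_n,\qquad r_n=Ax_n-q_n,\qquad g_n=A^*J_2r_n,\\
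J_1z_n=J_1x_n-\gamma_ng_n,\\
J_1y_n=\beta_nJ_1z_n+(1-\beta_n)J_1Sz_n,\\
J_1x_{n+1}=\alpha_n\tau_nJ_1u+\alpha_n(1-\tau_n)J_1x_n+(1-\alpha_n)J_1y_n,
\end{cases} \tag{7}$$

where $\gamma_n=\|r_n\|^2/(2k^2\|g_n\|^2)$ if $r_n\ne0$, and $\gamma_n=0$ otherwise.

**Lemma 3.** *The algorithm is well defined, and there is $\delta>0$ such that, for all $p\in\Omega$ and $n\ge1$,*

$$\phi(p,z_n)+\delta\left(\|x_n-z_n\|^2+\|r_n\|^2\right)\le\phi(p,x_n). \tag{8}$$

*Proof.* The set $Q_n$ is closed and convex and contains $Ap$. By (5),

$$\langle x_n-p,g_n\rangle=\|r_n\|^2+\langle q_n-Ap,J_2r_n\rangle\ge\|r_n\|^2. \tag{9}$$

Thus $g_n\neq0$ when $r_n\ne0$, and $\gamma_n$ is defined. Put $s=\|x_n-z_n\|$ and $t=\gamma_n\|g_n\|$. The definition of $\gamma_n$ and the bound $\|g_n\|\le\|A\|\|r_n\|$ give $\gamma_n\|r_n\|^2=2k^2t^2$ and $\|r_n\|\le2k^2\|A\|t$. By (4), (6), and (9),

$$\phi(p,x_n)-\phi(p,z_n)=\phi(z_n,x_n)+2\gamma_n\langle z_n-p,g_n\rangle\ge cs^2-2st+4k^2t^2 .$$

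This quadratic form is positive definite because $4k^2c>1$, and (8) follows. □

Write $\lambda_n=\alpha_n\tau_n$, and collect the residuals in

$$R_n=(1-\alpha_n)\left[\delta\|x_n-z_n\|^2+\delta\|r_n\|^2+c\beta_n\|x_{n+1}-z_n\|^2+c(1-\beta_n)\|x_{n+1}-Sz_n\|^2\right].$$

**Lemma 4.** *For all $p\in\Omega$ and $n\ge1$,*

$$\phi(p,x_{n+1})\le(1-\lambda_n)\phi(p,x_n)+\lambda_n\left[\phi(p,u)-\phi(x_{n+1},u)\right]-R_n. \tag{10}$$

*Proof.* Apply Lemma 1 to $x=x_{n+1}$ and the points $u,x_n,z_n,Sz_n$. Their weights are $\lambda_n$, $\alpha_n-\lambda_n$, $(1-\alpha_n)\beta_n$, and $(1-\alpha_n)(1-\beta_n)$. Since $\phi(p,Sz_n)\le\phi(p,z_n)$, we obtain

$$\begin{aligned}
&\phi(p,x_{n+1})+\lambda_n\phi(x_{n+1},u)+(1-\alpha_n)\left[\beta_n\phi(x_{n+1},z_n)+(1-\beta_n)\phi(x_{n+1},Sz_n)\right]\\
&\qquad\le\lambda_n\phi(p,u)+(\alpha_n-\lambda_n)\phi(p,x_n)+(1-\alpha_n)\phi(p,z_n).
\end{aligned}$$

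Now use (6) on the left and (8) on the right. □

**Theorem 1.** *Assume (H1) and (H2), and let $I-S$ and $I-T$ be demiclosed at zero. If*

$$\alpha_n\to0,\qquad\sum_n\alpha_n\tau_n=\infty,\qquad\liminf_n\beta_n(1-\beta_n)>0, \tag{11}$$

*then the sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to $x^*=\Pi_\Omega u$.*

*Proof.* Let $m=\phi(x^*,u)=\min_\Omega\phi(\cdot,u)$, and fix $\varepsilon>0$. We claim that

$$\phi(x_{n+1},u)+R_n/\lambda_n\ge m-\varepsilon\quad\text{for all large }n. \tag{12}$$

Suppose that this inequality fails along a subsequence, and take all limits along it. Then $\phi(x_{n+1},u)<m-\varepsilon$ and $R_n\le m\lambda_n\to0$. By (3), the points $x_{n+1}$ are bounded, so we may assume that $x_{n+1}\rightharpoonup x$.

By (11), the four norms in $R_n$ tend to zero. In particular, $Ax_n$ and $q_n$ are bounded and their difference $r_n$ tends to zero. Since $q_n\in Q_n$,

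$$\phi(q_n,TAx_n)\le\phi(q_n,Ax_n)\to0,$$

and Lemma 2 gives $q_n-TAx_n\to0$. Altogether,

$$x_{n+1}-z_n\to0,\qquad x_n-z_n\to0,\qquad z_n-Sz_n\to0,\qquad Ax_n-TAx_n\to0. \tag{13}$$

Thus $z_n\rightharpoonup x$ and $Ax_n\rightharpoonup Ax$, and demiclosedness gives $x\in\Omega$. But $\phi(x,u)\le m-\varepsilon$ by weak lower semicontinuity, contrary to the definition of $m$. This proves (12).

Inserting (12) in (10) with $p=x^*$ gives, for all large $n$,

$$\phi(x^*,x_{n+1})-\varepsilon\le(1-\lambda_n)\left(\phi(x^*,x_n)-\varepsilon\right).$$

Since $\sum\lambda_n=\infty$, iteration yields $\limsup_n\phi(x^*,x_n)\le\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to x^*$ by (6). □

*Remark 1.* Theorem 1 contains [7, Theorem 1] with its two omissions repaired. Indeed, take $u=0$ and note that (2) implies (11) when $\tau_n>\tau>0$. The inequality used in [7, (28)] is

$$\|\xi+\eta\|^2\le\|\xi\|^2+2\langle J_1^{-1}\xi,\eta\rangle+2k^2\|\eta\|^2,\qquad \xi,\eta\in E_1^*.$$

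With $\xi=J_1y$ and $\eta=J_1(x-y)/(2k^2)$, it gives

$$0\le\|x\|^2-2\langle x,\xi+\eta\rangle+\|\xi+\eta\|^2\le\phi(x,y)-\frac{\|x-y\|^2}{2k^2}.$$

So (H1) holds with $4k^2c=2$. We have not used the uniform smoothness of either space, the closedness of $S$ and $T$, or a positive lower bound for $\tau_n$.

The case $\tau_n=1$, $u=x_1$ of (7) is Algorithm 2 of [7]. The next result is [7, Theorem 2] under (H1) and (H2). The use of an interior ball is the classical argument for Fejér monotone sequences, which is also followed in [7].

**Theorem 2.** *Assume (H1) and (H2). Let $S$ and $T$ be closed, and let $\Omega$ have nonempty interior. If $\sum_n\alpha_n<\infty$ and $\liminf_n\beta_n(1-\beta_n)>0$, then $\{x_n\}$ converges strongly to a point $x\in\Omega$, and $\Pi_\Omega x_n\to x$.*

*Proof.* Take a closed ball in $\Omega$ with center $p$ and radius $\rho>0$, and let $M$ bound $\phi(\cdot,u)$ on it. Apply (10) at $p+h$ and optimize over $\|h\|\le\rho$. This gives

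$$R_n+2\rho\|J_1x_n-J_1x_{n+1}\|\le\phi(p,x_n)-\phi(p,x_{n+1})+M\alpha_n .$$

Hence the left side is summable. By (3) and (6), $c\|x_n-x_{n+1}\|\le\|J_1x_n-J_1x_{n+1}\|$, so $x_n$ converges to some $x$. Since $R_n\to0$, (13) follows as before, now along the whole sequence. Closedness gives $x\in\Omega$. Finally,

$$c\|\Pi_\Omega x_n-x_n\|^2\le\phi(\Pi_\Omega x_n,x_n)\le\phi(x,x_n)\to0. \qquad\square$$

## 4. Application

We return to the problem of Ma et al. [6], in which the constraint in $E_2$ is a fixed convex set. Here (H2) is unnecessary, so [7, Corollary 1] needs only the correction concerning $k$.

**Theorem 3.** *Let $E_1$, $A$, and $S$ be as in Theorem 1, with (H1) in force. Let $E_2$ be smooth, strictly convex, and reflexive, and let $Q\subset E_2$ be closed and convex. Assume that $\Gamma=\{x\in\operatorname{Fix}(S):Ax\in Q\}$ is nonempty. If (11) holds, then the sequence generated by (7) with $Q$ in place of $Q_n$ converges strongly to $\Pi_\Gamma u$.*

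*Proof.* Lemmas 3 and 4 hold with $\Gamma$ in place of $\Omega$, since $Q$ contains $A(\Gamma)$. In the proof of Theorem 1, (H2) served only to show that $Ax$ satisfies the constraint in $E_2$. This now follows from $q_n\in Q$ and $q_n\rightharpoonup Ax$. □

## 5. Examples

In this section, $u=0$. Both examples satisfy every printed hypothesis of [7, Theorem 1], and in both the conclusion fails. The first satisfies (H2), and the second satisfies (H1).

*Example 1 (the smoothness constant of $E_1$ is the wrong constant).* Let $E_1=\mathbb R^2$ with

$$\|(a,b)\|^2=\sqrt{a^4+b^4}+\tfrac1{12}(a^2+b^2).$$

The Euclidean term makes $E_1$ 2-uniformly convex. The Cauchy–Schwarz inequality gives $\frac{d^2}{dt^2}\|x+ty\|_4^2\le6\|y\|_4^2$, so $E_1$ is 2-uniformly smooth and its best constant satisfies $2k^2\le3$.

Let $E_2=\mathbb R$, $A(a,b)=b$, and $T=-I$, and let $S$ be the constant mapping with value $p=(1,0)$. Then $\|A\|\le1$ and $\Omega=\{p\}$. Take $\alpha_n=1/(n+1)$ and $\beta_n=1/2$.

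Write $x_n=(a_n,b_n)$. If $b_n\neq0$, then $r_n=b_n$ and $\gamma_n=\gamma:=1/(2k^2\|A\|^2)\ge1/3$. The second coordinate of $J_1x_n$ is

$$\eta_n=m_nb_n,\qquad m_n=\frac1{12}+\frac{b_n^2}{\sqrt{a_n^4+b_n^4}},$$

and (7) gives

$$\eta_{n+1}=\theta_n\eta_n,\qquad\theta_n=\alpha_n(1-\tau_n)+\frac{1-\alpha_n}{2}\left(1-\frac\gamma{m_n}\right).$$

Start with $b_1\ne0$, and choose successively $\tau_n\in\{2/3,3/4\}$ so that $\theta_n\ne0$. Then $\eta_n\ne0$ for all $n$. If $x_n\to p$, then $\eta_n\to0$ and $m_n\to1/12$. But the latter gives $\theta_n\to(1-12\gamma)/2\le-3/2$, and hence $|\eta_n|\to\infty$. So $\{x_n\}$ does not converge to $p$.

*Example 2 (strict convexity of $E_2$ is not enough).* Let $N$ be the norm on $\mathbb R^2$ whose unit ball is the convex hull of the unit discs centered at $(0,\pm1)$. Explicitly,

$$N(a,b)=|a|\quad\text{if }|b|\le|a|,\qquad N(a,b)=\frac{a^2+b^2}{2|b|}\quad\text{otherwise}.$$

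Let $E_2$ be the Hilbert space $\mathbb R\oplus\ell_2((0,1))$, with orthonormal basis $e=(1,0)$ and $e_s$, $0<s<1$, under the equivalent norm

$$\|(a,h)\|^2=N(a,\|h\|_2)^2+\sum_s s\,h_s^2 .$$

This space is reflexive. It is strictly convex, because the sum is strictly convex in $h$ and $N(a,b)^2$ is strictly convex in $a$. The function $N^2$ is $C^1$, and its derivative in $b$ vanishes at $b=0$. Hence the derivative of $\|\cdot\|^2$ is uniformly continuous on bounded sets, and $E_2$ is uniformly smooth. For $a\ge1$ and $t,t'\in\mathbb R$, direct calculation gives

$$\phi(te,t'e)=(t-t')^2,\qquad\phi(te,ae+e_s)=(t-a)^2+s. \tag{14}$$

For $v=te$ with $0\le t<1$, put $a(v)=1$ and $\varepsilon(v)=(1-t)^2$. For every other $v\ne2e$, put $a(v)=2$ and $\varepsilon(v)=\phi(2e,v)$. Choose pairwise distinct numbers $s(v)\in(0,1)$ such that $s(v)<\varepsilon(v)$ and the $e_{s(v)}$-coordinate of $v$ is zero. This is possible by transfinite recursion. Indeed, $E_2$ has the cardinality of the continuum and each $v$ has countable support, so fewer than continuum many values are excluded at each stage. Define

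$$T(2e)=2e,\qquad Tv=a(v)e+e_{s(v)}\quad(v\ne2e).$$

In the Hilbert norm, images of distinct points are at distance at least $1$, and $v$ is at distance at least $1$ from $Tv$ unless $v=2e$. Hence $T$ is closed, $I-T$ is demiclosed at zero, and $\operatorname{Fix}(T)=\{2e\}$. By (14) and the inequality $1+(1-t)^2\le(2-t)^2$ for $t<1$, the mapping $T$ is quasi-$\phi$-nonexpansive. Also by (14),

$$\phi(e,T(te))\le\phi(e,te),\qquad0\le t<1. \tag{15}$$

Now let $E_1=\mathbb R$, so that $2k^2=c=1$. Let $S=I$ and $At=te$. Then $\Omega=\{2\}$. Suppose that $x_n\in[0,1)$. By (15), $e\in Q_n$, so the calculation (9) gives $(x_n-1)g_n\ge\|r_n\|^2$. Either $r_n=0$ and $z_n=x_n$, or $g_n<0$ and

$$0<z_n-x_n=\|r_n\|^2/|g_n|\le1-x_n .$$

In both cases $y_n=z_n\in[0,1]$, and therefore $x_{n+1}\in[0,1)$. Thus, for any admissible parameters, a sequence starting in $[0,1)$ stays there and cannot converge to $2$.

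## 6. Conclusion

Theorem 1 of [7] is false as printed, for two independent reasons. Under (H1) and (H2), which its original proof uses implicitly, it follows from the single inequality (10) and weak lower semicontinuity. The resulting theorem allows an arbitrary anchor and does not require uniform smoothness of either space.
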